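# A two-step proof that Linformer projections can be lossless for factorized self-attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Self-attention takes linear time when the softmax is applied to the queries and the keys separately. Verma (2021) states that this attention has a low-rank approximation, and that projecting the keys and values to O(log n/ε²) positions changes its output by a relative error of at most ε. The argument relies on random projections and a chain of norm estimates. In this paper I replace it by the choice of a basis. The error is zero for every projection dimension k at least the embedding dimension d, whatever the sequence length n. This proves the existence theorem in a stronger form for fixed d and growing n. Two further assertions of that paper are false: k cannot be logarithmic in d, and the projections cannot be drawn independently of the input. I give counterexamples to both.*

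## 1. Introduction and related work

A Transformer (Vaswani et al., 2017) spends quadratic time on self-attention. Shen et al. (2018) avoid this cost by normalizing queries and keys separately. Linformer (Wang et al., 2020) avoids it by shortening the keys and values with two $k\times n$ matrices $E$ and $F$. Verma (2021) combines the two methods and adapts the Linformer analysis to the combination. I know of no other argument for that result. Chen et al. (2022) point out that Linformer departs from the usual Johnson–Lindenstrauss (JL) sketch by moving the projection inside the softmax.

The ingredients of my proof are known. The rank bound behind Section 3.1 appears, for example, in Han et al. (2023). Expressing a matrix through a few of its own columns is the exact case of the interpolative decomposition (Cheng et al., 2005). The closest work on attention keeps a few keys and refits the values, in order to approximate ordinary softmax attention (Schröder and Mackey, 2026; Zweiger et al., 2026; Serret and Grigori, 2026). Separating points along one direction is a standard step in neural network interpolation (Pinkus, 1999). What I add is that these tools make Verma's theorem an identity, with a nearly optimal $k$.

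| Argument | Dimension $k$ | Error | Tools |
|---|---|---|---|
| Verma (2021) | $5\log n/(\varepsilon^2-\varepsilon^3)$ | $\varepsilon$, claimed with probability $1-o(1)$ | Two JL inequalities, union bound, Lipschitz estimate |
| This paper | Any $k\ge d$ | $0$, always | Choice of a basis |

**Table 1:** The two arguments, for sequence length $n$ and embedding dimension $d$.

## 2. Background

Fix one head, write $V$ for the $n\times d$ matrix $VW^V$, and put

$$A=\frac{QW^Q}{\sqrt d}\in\mathbb R^{n\times d},\qquad B=\frac{(KW^K)^T}{\sqrt d}\in\mathbb R^{d\times n}.$$

Row $a$ of a matrix $M$ is written $M_a$. Vectors carry the Euclidean norm and matrices the spectral norm. Throughout, $0<\varepsilon<1$.

**Normalization:**
Verma uses the softmax of each column in Section 3.1 of that paper, and the entrywise exponential in the estimates of Section 3.2. Shen et al. apply the softmax to each row. I let $\sigma$ be any of these three maps. The context mapping matrix is $P=\sigma(A)\sigma(B)$.

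**The statement to be proved:**
Verma's result is not a numbered theorem. It has two parts, with $k=\lceil5\log n/(\varepsilon^2-\varepsilon^3)\rceil$. (The division sign is missing in Section 3.2 of that paper, and I restore it from Linformer.) First, there is a possibly random $R\in\mathbb R^{k\times n}$ such that $\tilde P=PR^TR$ satisfies, for each $c\in\mathbb R^n$,

$$\Pr\big(\|\tilde Pc-Pc\|\le\varepsilon\|Pc\|\big)\ge1-o(1).\tag{1}$$

Second, there are possibly random $E,F\in\mathbb R^{k\times n}$ such that, for each row $a$,

$$\Pr\big(\|\sigma(BE^T)_aFV-\sigma(B)_aV\|\le\varepsilon\|\sigma(B)_aV\|\big)\ge1-o(1).\tag{2}$$

The second bound is also stated for a single column of $V$, and with a query factor multiplying each term on the left. Finally, $k$ is said to admit a choice independent of $n$.

I take the limit to be $n\to\infty$ with $d$ fixed, which is the setting in which the cost $O(nd^2)$ is linear. Section 3.3 shows that (1) and (2) fail if $d$ may grow freely. They also fail for the particular Gaussian matrices that Verma uses.

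## 3. Method

**Theorem.** *For every $B\in\mathbb R^{d\times n}$ and every $k\ge d$, there are $R,E,F\in\mathbb R^{k\times n}$ with*

$$\sigma(B)R^TR=\sigma(B)\qquad\text{and}\qquad\sigma(BE^T)F=\sigma(B).$$

*Hence the errors in (1) and (2) vanish simultaneously for all queries, values, vectors $c$ and rows $a$.*

### 3.1 Proof of the low-rank statement

The matrix $\sigma(B)$ has $d\le k$ rows. Let the rows of $R$ be an orthonormal basis of its row space, padded with zero rows. Then $R^TR$ is the orthogonal projection onto that space, so $\sigma(B)R^TR=\sigma(B)$. Therefore $\tilde P=P$, and this matrix has rank at most $d$. ∎

### 3.2 Construction of the projections and proof that they are exact

The projected head is

$$\text{head}=\sigma(A)\,\sigma(BE^T)\,FV.$$

It equals $PV$ once the second identity of the theorem is proved.

**Proof for the exponential and the column softmax.** The columns of $\sigma(B)$ lie in $\mathbb R^d$, so some $k$ of them, repetitions allowed, span all the others. Let $E^T$ be the zero–one matrix that selects these columns. Let column $j$ of $F$ hold coefficients expressing column $j$ of $\sigma(B)$ in terms of them. Then

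$$\sigma(BE^T)F\overset{(a)}{=}\sigma(B)E^TF\overset{(b)}{=}\sigma(B).$$

Step (a) holds because $\sigma$ acts on each column separately, so it commutes with selecting columns. Step (b) is the definition of $F$. ∎

This settles both normalizations used in Verma's argument. The third needs a different $E$.

**Proof for the row softmax.** Equal rows of $B$ impose the same equation on $E$ and $F$, so delete repeated rows. Choose $u\in\mathbb R^n$ outside the finitely many hyperplanes $(B_a-B_b)u=0$, $a\ne b$. The numbers $z_a=e^{B_au}$ are then distinct. Let $E^T$ have columns $0,u,2u,\dots,(k-1)u$, so that

$$\exp(BE^T)_a=(1,z_a,z_a^2,\dots,z_a^{k-1}).$$

This Vandermonde matrix has at most $k$ rows and distinct nodes, so its rows are independent. They remain independent when each is divided by its sum. Hence $\sigma(BE^T)F=\sigma(B)$ has a solution $F$. ∎

**The choice of $k$.** For fixed $d$, the value $\lceil5\log n/(\varepsilon^2-\varepsilon^3)\rceil$ is at least $d$ for all large $n$. So (1) and (2) hold with probability one. The variants of (2) follow too, since an identity can be multiplied on either side. The choice $k=d$ is independent of both $n$ and $\varepsilon$.

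**Cost.** Take $k=d$. In the first construction, row reduction of $\sigma(B)$ finds the pivot columns and the coefficients in $O(nd^2)$ arithmetic operations. In the second, a Gaussian $u$ works almost surely, and solving for $F$ has the same cost. Multiplying out the head from right to left also costs $O(nd^2)$. This is Verma's bound, and it is already the cost of the unprojected product $\sigma(A)(\sigma(B)V)$. I make no claim about numerical stability.

### 3.3 What holds for smaller k, and what fails

The proof above is complete. This section accounts for the other readings of Verma's statements.

**A vector or row fixed in advance.** If the matrices may depend on $c$ or on $a$, then every $k\ge1$ gives zero error, for all $n$ and $d$. For (1) with $c\neq0$, let the only nonzero row of $R$ be $c^T/\|c\|$. For (2), take any $E$. The row $\sigma(BE^T)_a$ is nonzero, so $\sigma(BE^T)_aF=\sigma(B)_a$ is solvable.

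**The estimate with an extra factor $d$.** Verma's last display uses $k=\lceil9\log d/(\varepsilon^2-\varepsilon^3)\rceil$ and loses a factor of order $d$. Taking the row on its right side to be $B_a$, I read it as

$$\|\sigma(BE^T)_aFV-\sigma(B)_aV\|\le\varepsilon d\,\|\sigma(B)_a\|\,\|V\|.$$

This can be achieved for all rows at once, for all $n$ and all $d\ge2$. If $k\ge d$, use the theorem. Otherwise $\varepsilon d>\varepsilon k>1$, and $F=0$ suffices.

For the relative bounds (1) and (2), however, $k$ must be nearly $d$.

**Proposition 1.** *For $n\ge d$ there are $A,B,V$ with the following property. For any random $R,E,F\in\mathbb R^{k\times n}$, even chosen with knowledge of $A,B,V$, some $c$ in (1) and some $a$ in (2) have success probability at most $k/((1-\varepsilon^2)d)$.*

**Proof.** Let $w_1,\dots,w_d$ be orthonormal, and let $\Pi$ be the orthogonal projection onto a random subspace $S$ of dimension at most $k$. If $\operatorname{dist}(w_a,S)\le\varepsilon$, then $\|\Pi w_a\|^2\ge1-\varepsilon^2$. Since $\sum_a\|\Pi w_a\|^2\le\operatorname{tr}\Pi\le k$, taking expectations gives an $a$ with

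$$\Pr\big(\operatorname{dist}(w_a,S)\le\varepsilon\big)\le\frac{k}{(1-\varepsilon^2)d}.\tag{3}$$

Take $B=[\,I_d\ \ 0\,]$ and $A=B^T$. Both $\exp(A)$ and $\exp(B)$ contain the positive definite block $(e-1)I_d+\mathbf 1\mathbf 1^T$. Rescaling rows or columns preserves rank, so $\sigma(A)$ is injective, $\sigma(B)$ is surjective, and $P$ has rank $d$.

For (1), choose $c_1,\dots,c_d$ so that the vectors $w_a=Pc_a$ are orthonormal, and apply (3) to the column space of $\tilde P$. For (2), choose $V$ with $\sigma(B)V=I_d$, and apply (3) to the standard basis and the row space of $FV$. ∎

So for fixed $\varepsilon$, the relative bounds fail with $k=O(\log d)$ when $d$ is large, and with $k=O(\log n)$ when $d/\log n\to\infty$.

Verma takes $R$ Gaussian, $E=\delta R$ and $F=e^{-\delta}R$ for a small $\delta$. The next proposition shows that these matrices have to be replaced.

**Proposition 2.**

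*(i) Let $n>d$ and let $R$ have independent $N(0,1/k)$ entries. For every $A$ and $B$, there is a $c$ for which the probability in (1) is zero.*

*(ii) Let $d\ge2$ and $k<n$, and fix any distribution of $(E,F)$. There are inputs $B,V$ for which the probability in (2) is arbitrarily small.*

**Proof.** (i) Choose $c\ne0$ with $Pc=0$. The row $p=P_1$ is positive and orthogonal to $c$, so $Rp^T$ and $Rc$ are independent nondegenerate Gaussian vectors. Their inner product is the first entry of $\tilde Pc$, and it is almost surely nonzero. The permitted error is $\varepsilon\|Pc\|=0$.

(ii) Draw $B$ with independent standard Gaussian entries, independently of $(E,F)$. Put $p=\sigma(B)_1$ and $q=\sigma(BE^T)_1F$. Under each normalization, $p$ is a positive multiple of a vector that has a density on $\mathbb R^n$. Almost surely, then, $p$ lies outside the row space of $F$, which is a proper subspace containing $q$. Thus either $q=0$ or $q$ is not a multiple of $p$.

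Draw a standard Gaussian vector $g$ in $p^\perp$, and let every column of $V$ be $\mathbf 1+Tg$. The relative error in row 1 is

$$\frac{|(q-p)\mathbf 1+T\,qg|}{p\mathbf 1}.$$

If $q=0$, this equals $1>\varepsilon$. Otherwise $qg\ne0$ almost surely, and the error tends to infinity with $T$. By bounded convergence, the success probability averaged over $(B,g)$ tends to zero. Take $T$ large and fix a pair $(B,g)$ whose success probability is at most the average. ∎

Part (i) locates an error in the JL argument. That lemma controls the error in the inner product $pc$ by $\varepsilon\|p\|\|c\|$, whereas the argument needs $\varepsilon|pc|$.

## 4. Conclusion

I proved Verma's existence theorem with zero error and $k=d$, using a basis of the rows of $\sigma(B)$ for the first part and a basis of its columns for the second. Allowing a relative error $\varepsilon$ can reduce the worst-case dimension only to about $(1-\varepsilon^2)d$, and the projections must depend on the input. The proof uses the factorization $P=\sigma(A)\sigma(B)$ and makes no claim about the ordinary softmax attention studied in Linformer.
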